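\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{remark}
\newtheorem*{note*}{Note}
\numberwithin{equation}{section}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}

\begin{document}

\title{\bf An elementary proof of the interior body theorem\\ for random polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
Let $K_N$ be the convex hull of $N$ independent points drawn from an arbitrary Borel probability
measure on $\R^n$, and let $\beta\in(0,1)$. Pafis and Tziotziou proved that, once $N\gr c(\beta)n$,
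the polytope $K_N$ contains all points of half-space depth at least $(n/N)^{\beta}$, outside an
event of probability less than $\exp(-\tfrac12N^{1-\beta}n^{\beta})$. Their argument rests on a
sharp form of the $\varepsilon$-net theorem. We prove the same statement, with an explicit
$c(\beta)$, by one union bound. The proof adapts the facet argument of Dyer, F\"uredi and
McDiarmid: taking the facets of $K_N$ inside its own affine hull removes the need for any
hypothesis on the measure.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{section-1}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $X_1,X_2,\ldots$ be independent random vectors in $\R^n$ with a common law $\mu$, and for
$N>n$ put $K_N=\conv\{X_1,\ldots,X_N\}$ and $S_N=\conv\{\pm X_1,\ldots,\pm X_N\}$. We are concerned
with large non-random sets that lie inside these polytopes with high probability. The model result
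is due to Gluskin \cite{Gluskin}: if $\mu$ is the standard Gaussian measure and $N/n$ is large,
then $S_N$ is very likely to contain a Euclidean ball whose radius is of order $\sqrt{\ln(N/n)}$.
Analogues were found by Litvak, Pajor, Rudelson and Tomczak-Jaegermann \cite{LPRT} for vectors with
independent subgaussian coordinates, by Dafnis, Giannopoulos and Tsolomitis \cite{DGT} in the
log-concave setting, and by Gu\'edon, Krahmer, K\"ummerle, Mendelson and Rauhut \cite{GKKMR} for
symmetric measures under a small ball assumption and a moment assumption.

For a general measure the interior body is described by Tukey's half-space depth
$$\varphi_\mu(x)=\inf\{\mu(H): H\text{ is a closed half-space of }\R^n\text{ and }x\in H\},$$
through its level sets
$$T_p(\mu)=\{x\in\R^n:\varphi_\mu(x)\gr e^{-p}\},\qquad p>0.$$
Hayakawa, Lyons and Oberhauser \cite{HLO} showed that, for symmetric $\mu$, fixed $\beta\in(0,1)$
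and large $N/n$, the inclusion $K_N\supseteq\frac12T_{\beta\ln(eN/n)}(\mu)$ holds with high
probability. Pafis and Tziotziou \cite[Theorem~1.2]{PT} then dispensed with both the symmetry and
the factor $\frac12$.

\begin{theorem}[Pafis--Tziotziou]\label{th:main}
Let $\beta\in(0,1)$. There is $c(\beta)>0$, depending on $\beta$ alone, such that for all $n\gr1$,
all Borel probability measures $\mu$ on $\R^n$ and all $N\gr c(\beta)n$,
$$\PP\big(K_N\supseteq T_{\beta\ln(N/n)}(\mu)\big)>1-\exp\big(-\tfrac12N^{1-\beta}n^{\beta}\big).$$
\end{theorem}

The proof in \cite{PT} computes the VC-dimension of the family of half-spaces that support a
convex set from outside. It then applies the $\varepsilon$-net theorem of Haussler and Welzl
\cite{HW} in the sharp form due to Koml\'os, Pach and Woeginger \cite{KPW}, which in turn depends
on double sampling and on the Sauer--Shelah lemma. Earlier applications of $\varepsilon$-nets to
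inclusions of this type are due to Vu \cite{Vu}, to Nasz\'odi \cite{Naszodi} and to B\'ar\'any,
Fradelizi, Goaoc, Hubard and Rote \cite{BFGHR}.

A more elementary method is familiar from the study of volume thresholds. Dyer, F\"uredi and
McDiarmid \cite{DFM} take a union bound over the hyperplanes spanned by $n$ of the sample points.
If $\mu$ vanishes on hyperplanes, their argument gives
\begin{equation}\label{eq:DFM}
\PP\big(K_N\not\supseteq T_p(\mu)\big)\ls2\binom Nn(1-e^{-p})^{N-n};
\end{equation}
this is the estimate behind \cite[Lemma~3]{CTV}, and it implies Theorem~\ref{th:main} for such
measures. For other measures the argument leaves the extra term $\PP(\dim K_N<n)$, which has to be
estimated separately; for product measures see \cite{Pafis} and \cite[Lemma~4.1]{BP}. In general
this term is not small, even if the support of $\mu$ affinely spans $\R^n$: it is at least
$(1-\delta)^N$ whenever some hyperplane has measure $1-\delta$.

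\smallskip

\textbf{Our contribution.} We observe that the event $\{\dim K_N<n\}$ need not be singled out. A
polytope of any dimension is the intersection of the half-spaces \emph{of its own affine hull} that
are bounded by its facets. Each of these sets is determined by at most $n$ points on the facet and
one point off it. The union bound over these sets works for every measure.

\begin{theorem}\label{th:general}
For every Borel probability measure $\mu$ on $\R^n$, every $p>0$ and every $N>n$,
\begin{equation}\label{eq:general}
\PP\big(K_N\not\supseteq T_p(\mu)\big)\ls N\Big(\frac{eN}{n}\Big)^n(1-e^{-p})^{N-n-1}.
\end{equation}
\end{theorem}

Theorem~\ref{th:main} follows on substituting $p=\beta\ln(N/n)$, and we may take
\begin{equation}\label{eq:c}
c(\beta)=\Big(\frac{6}{1-\beta}\Big)^{\frac{2}{1-\beta}}.
\end{equation}

Both proofs are in Section~\ref{section-3}. From convexity they use only the separation theorem
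and the description of a polytope by its facets. They involve no VC-dimension, no second sample
and no approximation of $\mu$, and they require no property of $T_p(\mu)$ beyond its definition.

The scheme of the proof is that of \cite{DFM}. Its underlying principle, to condition on the few
sample points that define a region and then use the independence of the others, is also the basis
of Clarkson's random sampling method \cite{Clarkson} and of the sample compression bounds of
Littlestone and Warmuth (see \cite{FW}). What we add is the choice of regions in
Lemma~\ref{lem:half-flat}. The facts on convex sets and polytopes quoted below can be found in the
books of Schneider \cite{Schneider} and Ziegler \cite{Ziegler}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and background information}\label{section-2}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

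We write $[N]=\{1,\ldots,N\}$, $|I|$ for the cardinality of a finite set $I$, and $\aff A$ for the
affine hull of $A\subseteq\R^n$. The dimension of a polytope $K$ is that of $\aff K$, and its
facets are its faces of dimension $\dim K-1$. Two textbook facts will be used.

\begin{enumerate}
\item[(a)] If $C\subseteq\R^n$ is non-empty, closed and convex and $x\notin C$, then some closed
half-space of $\R^n$ contains $x$ and is disjoint from $C$ (see \cite[Section~1.3]{Schneider}).

\item[(b)] Let $K=\conv\{x_1,\ldots,x_N\}$ have dimension at least $1$. Then $K$ has facets, and
each facet $F$ is the convex hull of the points $x_i$ that it contains. Moreover
$K=\bigcap_FH_F$, where $H_F$ is the closed half-space of $\aff K$ that is bounded by $\aff F$ and
contains $K$ (see \cite[Chapter~2]{Ziegler}).
\end{enumerate}

We also recall that for $N\gr n$ the number of subsets of $[N]$ with at most $n$ elements is
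\begin{equation}\label{eq:count}
\sum_{k=0}^n\binom Nk\ls\Big(\frac Nn\Big)^n\Big(1+\frac nN\Big)^N\ls\Big(\frac{eN}{n}\Big)^n .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Half-flats and the interior body of random polytopes}\label{section-3}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\mathcal J$ be the set of pairs $(j,I)$ with $j\in[N]$, $I\subseteq[N]\setminus\{j\}$ and
$|I|\ls n$. Given points $x_1,\ldots,x_N\in\R^n$, not necessarily distinct, we attach to each
$(j,I)\in\mathcal J$ the \emph{half-flat}
$$C_{j,I}=\Big\{\lambda_jx_j+\sum_{i\in I}\lambda_ix_i\;:\;
\lambda_j\gr0,\ \ \lambda_i\in\R\ \,(i\in I),\ \ \lambda_j+\sum_{i\in I}\lambda_i=1\Big\}.$$
Thus $C_{j,\varnothing}=\{x_j\}$. For $I\neq\varnothing$, put $L=\aff\{x_i:i\in I\}$. If
$x_j\in L$ then $C_{j,I}=L$. Otherwise $C_{j,I}$ is the closed half-space of $\aff(L\cup\{x_j\})$
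that is bounded by $L$ and contains $x_j$. In particular, $C_{j,I}$ is always closed and convex.

\begin{lemma}\label{lem:half-flat}
Let $K=\conv\{x_1,\ldots,x_N\}$ and $x\in\R^n\setminus K$. Then $K\subseteq C_{j,I}$ and
$x\notin C_{j,I}$ for some $(j,I)\in\mathcal J$.
\end{lemma}

\begin{proof}
Let $k=\dim K\ls n$. If $k=0$ then $K=C_{1,\varnothing}$. If $k\gr1$, then (b) provides a facet
$F$ with $x\notin H_F$ (when $x\notin\aff K$, any facet will do). Choose $k$ points $x_i$,
$i\in I$, that affinely span $\aff F$, and a point $x_j\notin\aff F$. Then $H_F=C_{j,I}$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:general}$]
Put $\varepsilon=e^{-p}$ and form the half-flats $C_{j,I}$ of the points $X_1,\ldots,X_N$. For
$(j,I)\in\mathcal J$ consider the event
$$E_{j,I}=\big\{\mu(C_{j,I})\ls1-\varepsilon\ \text{ and }\ X_i\in C_{j,I}
\text{ for all }i\in[N]\setminus(I\cup\{j\})\big\}.$$

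Suppose that some $x\in T_p(\mu)$ lies outside $K_N$. By Lemma~\ref{lem:half-flat}, some $C_{j,I}$
contains all the $X_i$ but not $x$. By (a), there is a closed half-space $H$ of $\R^n$ that
contains $x$ and is disjoint from $C_{j,I}$. Since $\mu(H)\gr\varphi_\mu(x)\gr\varepsilon$, we get
$\mu(C_{j,I})\ls1-\varepsilon$. Hence $E_{j,I}$ occurs.

Now fix $(j,I)\in\mathcal J$ and condition on the points $X_i$, $i\in I\cup\{j\}$. They determine
$C_{j,I}$, and the other $N-|I|-1$ points fall in this set independently, each with probability
$\mu(C_{j,I})$. Therefore
$$\PP(E_{j,I})=\mathbb E\Big[\mathbf 1_{\{\mu(C_{j,I})\ls1-\varepsilon\}}\,
\mu(C_{j,I})^{N-|I|-1}\Big]\ls(1-\varepsilon)^{N-n-1}.$$
By \eqref{eq:count} we have $|\mathcal J|\ls N(eN/n)^n$, and summing over $\mathcal J$ gives
\eqref{eq:general}.
\end{proof}

\begin{note*}
All the events above are measurable. The set of $(x_1,\ldots,x_N,z)$ with $z\in C_{j,I}$ is a
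projection of a closed subset of a Euclidean space (forget the coefficients $\lambda$). It is
therefore $\sigma$-compact, and Fubini's theorem shows that $\mu(C_{j,I})$ is a Borel function of
the points. Also, the $N$-tuples whose convex hull contains a given point form a closed set, and
hence so do those whose convex hull contains $T_p(\mu)$.
\end{note*}

\begin{proof}[Proof of Theorem~$\ref{th:main}$]
Write $t=N/n>1$ and $\varepsilon=e^{-p}$. We have $N=nt\ls(et)^n$ and
$(1-\varepsilon)^{N-n-1}\ls e^{2n-\varepsilon N}$, so \eqref{eq:general} gives, for every $p>0$,
\begin{equation}\label{eq:exp}
\PP\big(K_N\not\supseteq T_p(\mu)\big)\ls\exp\big(n(4+2\ln t-\varepsilon t)\big).
\end{equation}
Take $p=\beta\ln t$, so that $\varepsilon t=t^{1-\beta}$. If $t$ is large enough in terms of
$\beta$, then
\begin{equation}\label{eq:large}
4+2\ln t<\tfrac12t^{1-\beta},
\end{equation}
and the right-hand side of \eqref{eq:exp} is less than
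$\exp(-\frac12nt^{1-\beta})=\exp(-\frac12N^{1-\beta}n^\beta)$. This proves the theorem.

To check the value \eqref{eq:c}, let $t\gr c(\beta)$ and put $s=t^{(1-\beta)/2}$, so that
$s\gr\frac6{1-\beta}\gr6$. Since $\ln s\ls s/2$,
$$4+2\ln t=4+\frac{4\ln s}{1-\beta}\ls4+\frac{2s}{1-\beta}
\ls\frac{s^2}9+\frac{s^2}3<\frac{s^2}2,$$
which is \eqref{eq:large}.
\end{proof}

We end with two further consequences of \eqref{eq:exp}.

\begin{remark}
The factor $\frac12$ in \eqref{eq:large}, and hence in Theorem~\ref{th:main}, can be replaced by
any $\theta\in(0,1)$, if $c(\beta)$ is allowed to depend on $\theta$ as well. No $\theta>1$ is
possible. Indeed, let $\varepsilon=(n/N)^\beta\ls\frac12$ and
$\mu=(1-\varepsilon)\delta_0+\varepsilon\delta_v$ with $v\neq0$. Then
$\varphi_\mu(v)=\varepsilon$, while
$$\PP(v\notin K_N)=(1-\varepsilon)^N=\exp\big(-(1+o(1))N^{1-\beta}n^\beta\big)
\qquad\text{as }N/n\to\infty.$$
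\end{remark}

\begin{remark}
The $\varepsilon$-net theorem is used a second time in \cite[Theorem~1.3]{PT}, to bound the least
$N$ for which $\PP(x\in K_N)\gr\frac12$. That bound also follows from \eqref{eq:exp}. Let
$\varepsilon=\varphi_\mu(x)\in(0,1)$ and assume that
$$N\gr\frac{12n}{\varepsilon}\Big(1+\ln\frac1\varepsilon\Big).$$
Then $y=\varepsilon t$ satisfies $y\gr12$, $2\ln y\ls y/2$ and $4+2\ln(1/\varepsilon)\ls y/3$.
Hence $\PP(x\notin K_N)\ls e^{-ny/6}<\frac12$. (If $\varphi_\mu(x)=1$ then $\mu=\delta_x$ and one
point suffices.) For a single point $x$ the logarithm is known to be unnecessary
\cite[Theorem~16]{HLO}.
\end{remark}

\footnotesize
\small
\noindent{\bf Keywords:} Random polytopes, half-space depth, facets, union bound.

\smallskip

\noindent{\bf 2020 MSC:} Primary 60D05; Secondary 52A22, 52B11.

\end{document}
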